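# Sharper Limits on Embedding Classes of Small VC Dimension in Euclidean Half Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David, Eiron and Simon proved that almost every class of $n$ concepts on $n$ instances with VC dimension at most $d$ needs about $n^{1-2/d}$ Euclidean dimensions or more to be embedded in half spaces. Alon, Moran and Yehudayoff raised the exponent to $1-1/d-(3+o(1))/d^2$ and proved the upper bound $O(n^{1-1/d})$.

We raise the exponent to $1-1/d-(2+o(1))/d^2$, a strict improvement for every $d\ge 12$, and prove the corresponding bound on the margin. Both bounds hold for almost all classes and tolerate a small fraction of errors. They have no logarithmic losses, and their constants are absolute. As a consequence, for $d\ge\sqrt{\log n}$ we determine the optimal dimension and the optimal margin of almost every class up to constant factors.

We also give a constructive form of the theorem. For every large constant $d$, we describe an explicit class of VC dimension at most $d$ on $n$ instances, with polynomially many concepts, that needs $n^{1-O(\log^3 d/d)}$ dimensions.

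**Keywords:** Concept Learning, Embeddings in Half Spaces, Sign Rank, Margins

## 1. Introduction

Kernel methods learn a concept class by mapping its instances to a Euclidean space in which the concepts become half spaces. The usual guarantees for this approach require a low dimension or a large margin. A class of small VC dimension can be learned from few examples without any such map. This suggests our first question:

> Which dimension and which margin can be achieved for a typical class of VC dimension at most $d$?

Ben-David, Eiron and Simon (2002) studied this question for classes of $m=n$ concepts on $n$ instances. They showed that almost all such classes need dimension at least about $n^{1-2/d}$, and deduced a margin bound by random projection. The best subsequent bounds that we know of are due to Alon, Moran and Yehudayoff (2017). For fixed $d>4$ they proved, by counting, the lower bound

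$$\Omega\!\left(n^{1-\beta_d}/\log n\right),\qquad \beta_d=\frac{d^2+5d+2}{d^3+2d^2+3d}=\frac1d+\frac{3+o(1)}{d^2}, \tag{1}$$

where $o(1)$ refers to $d\to\infty$. They also proved that $O(n^{1-1/d})$ dimensions always suffice, and that this is tight up to a logarithm for $d=2$. Bindua et al. (2026) extended the case $d=2$ to a distributional relaxation of embeddings.

Counting arguments do not exhibit a hard class, which raises a second question:

> Is there a concrete class of constant VC dimension that needs almost $n$ dimensions?

The best concrete examples in the literature known to us are the hyper-planes of finite projective spaces. The bound proved for them is $n^{1/2-1/(2d)}$ (Forster et al., 2001; Alon et al., 2017).

Our results are as follows.

In Section 3 we show that, for every $d\ge12$, almost all classes need dimension $\Omega(n^{1-\alpha_d})$, where

$$\alpha_d<\beta_d\qquad\text{and}\qquad \alpha_d<\frac{1}{d-2-3/d}=\frac1d+\frac{2+o(1)}{d^2}.$$

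For large $d$, this removes a third of the gap between the known exponents. The plan of the proof is that of Alon et al.: destroy a forbidden pattern in a sparse random matrix, and compare with Warren's bound. The gain in the exponent comes from a larger pattern. The logarithm disappears because we count by entropy instead of counting the submatrices of one fixed matrix. We also treat $m=n^\kappa$ concepts and get a polynomial lower bound for every $1\le\kappa<d$. The corresponding bound of Ben-David et al. becomes trivial near $\kappa=d/2$.

In Section 4 we show that almost all classes have margin $O(n^{-(1-\alpha_d)/2})$, again without logarithmic factors.

In Section 5 we show that these bounds are tight for $d\ge\sqrt{\log n}$. In this range, almost every class has optimal dimension $\Theta(n^{1-1/d})$ and optimal margin $\Theta(n^{-(1-1/d)/2})$.

In Section 6 we answer the second question affirmatively, with exponent $1-O(\log^3 d/d)$. The classes have $n^{O(\log d)}$ concepts, so their matrices, unlike those of projective spaces, are not square.

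We do not determine the exact exponent for fixed $d\ge3$, and we do not improve the exponent for square matrices with $d\le 11$.

## 2. Definitions

We first fix the notions of embedding (Subsection 2.1) and then introduce the patterns used in our counting argument (Subsection 2.2). Throughout, $\log$ is the binary logarithm and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Concept Classes, Embeddings and Margins

A concept class is given by a Boolean $(m\times n)$-matrix $F$. Its rows $f$ are the concepts and its columns $x$ are the instances. A set of columns is *shattered* if every Boolean vector on it is the restriction of a row. The *VC dimension* is the largest size of a shattered set.

**Definition 1** *$\mathcal V(m,n,d)$ is the family of Boolean $(m\times n)$-matrices of VC dimension at most $d$.*

In the notation of Ben-David et al., this family is $\mathcal D(m,n,d+1)$.

**Definition 2** *$F$ is embeddable in dimension $r\ge1$ if there are $u_x,w_f\in\mathbb R^r$ and $t_f\in\mathbb R$ such that*

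$$(2F_{f,x}-1)(w_f\cdot u_x-t_f)>0\quad\text{for all } f,x. \tag{2}$$

*For $0<\gamma\le1$, $F$ is embeddable with margin $\gamma$ if, in some dimension, this can be done with $\|u_x\|\le1$, $\|w_f\|=1$ and the left side of (2) at least $\gamma$.*

Strictness in (2) is no restriction, since the thresholds can be perturbed.

**Definition 3** *In either sense, $F$ is $\eta$-approximately embeddable if the required inequality can be satisfied for all but $\eta mn$ entries.*

This is weaker than allowing $\eta n$ errors in each row, so our negative results also cover that notion.

### 2.2 Some Technical Notions

**Definition 4** *Let $1\le j\le d$ and $k=d+1$. The pattern $B_{d,j}$ is the matrix with $k$ columns whose rows are all Boolean vectors with at most $j$ zeros. Its numbers of rows and of 1-entries are*

$$R_j=\sum_{i=0}^j\binom ki\qquad\text{and}\qquad S_j=\sum_{i=0}^j(k-i)\binom ki .$$

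*A copy of $B_{d,j}$ in $F$ is a pair of injections, from the rows and the columns of $B_{d,j}$ to those of $F$, that takes every 1-entry to a 1-entry.*

**Lemma 5** *A matrix without a copy of $B_{d,j}$ has VC dimension at most $d$.*

**Proof** On a shattered set of $d+1$ columns, the rows of $B_{d,j}$ occur as restrictions of distinct rows of the matrix. ■

Given $m\ge n$ and $1\le j\le d$, we use the abbreviations

$$p=\frac14\left(n^{d}\,m^{R_j-1}\right)^{-1/(S_j-1)},\qquad L=pmn\log\frac1p . \tag{3}$$

Let $H_2$ be the binary entropy function. We have $H_2(z)\le z\log(e/z)$ and $\log(1/p)\ge2$. Hence

$$mnH_2(p/16)\le \frac{pmn}{16}\Bigl(6+\log\frac1p\Bigr)\le \frac L4. \tag{4}$$

By the entropy bound for Hamming balls, at most $2^{L/4}$ matrices differ from a given matrix in at most $pmn/16$ entries.

## 3. An Improved Lower Bound on the Euclidean Dimension

We compare the number of matrices of small VC dimension with the number of embeddable matrices. We begin with the former.

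**Lemma 6** $|\mathcal V(m,n,d)|\ge 2^{3L/4}$.

**Proof** Let $G$ be an $(m\times n)$-matrix whose entries are independent and equal to 1 with probability $p$. By (3), and since $S_j\ge3$, the expected number of copies of $B_{d,j}$ in $G$ is at most

$$n^{d+1}m^{R_j}p^{S_j}=4^{-(S_j-1)}pmn\le pmn/16 .$$

For every copy, mark the lexicographically first of the 1-entries that it uses. Let $X$ be the indicator matrix of the marked entries, and let $G'=G-X$. Then $G'$ contains no copy, so $G'\in\mathcal V(m,n,d)$ by Lemma 5.

Write $H$ for Shannon entropy. The average of $\Pr[X_{f,x}=1]$ over all entries is at most $p/16$. Subadditivity of $H$, concavity of $H_2$ and (4) give $H(X)\le L/4$. Since $G'$ and $X$ determine $G$,

$$\log|\mathcal V(m,n,d)|\ge H(G')\ge H(G)-H(X)\ge mnH_2(p)-\frac L4\ge\frac{3L}4 .\qquad ■$$

Embeddable matrices are counted by sign patterns of polynomials, an idea that goes back to Alon, Frankl and Rödl (1985).

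**Theorem 7** *(Warren, 1968) Consider $M$ real polynomials of degree at most 2 in $N\le M$ variables. They attain at most $(8eM/N)^N$ sign vectors in $\{-1,1\}^M$.*

**Theorem 8** *Let $m\ge n$ and $1\le j\le d$, and let $p$ be given by (3). At most a fraction $2^{-pmn/2}$ of the matrices in $\mathcal V(m,n,d)$ is $(p/16)$-approximately embeddable in a dimension $r\le pn/96$.*

**Proof** We may assume $r=\lfloor pn/96\rfloor\ge1$. The $mn$ polynomials $w_f\cdot u_x-t_f$ have $nr+m(r+1)\le3mr$ variables. Apply Theorem 7 with $N=3mr$, adding dummy variables if necessary. The function $z\log(8e/z)$ increases on $(0,1]$, and $3r/n\le p/32$. So the logarithm of the number of exactly embeddable matrices is at most

$$3mr\log\frac{8en}{3r}\le\frac{pmn}{32}\log\frac{256e}{p}\le\frac{pmn}{32}\Bigl(10+\log\frac1p\Bigr)\le\frac L4 .$$

A $(p/16)$-approximately embeddable matrix differs from an exactly embeddable one in at most $pmn/16$ entries. By (4), there are at most $2^{L/2}$ such matrices. By Lemma 6, they make up a fraction of at most $2^{-L/4}\le2^{-pmn/2}$ of $\mathcal V(m,n,d)$. ■

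For square matrices we take $j=3$. With $k=d+1$, define $\alpha_d$ by

$$\frac1{\alpha_d}=d-2-\frac{3(k^2-13k+8)}{k^3+11k-6}. \tag{5}$$

**Corollary 9** *Let $d\ge12$, $\alpha=\alpha_d$, and let $n$ be arbitrary. All but a fraction $2^{-n^{2-\alpha}/8}$ of the matrices in $\mathcal V(n,n,d)$ need dimension*

$$r>\frac{n^{1-\alpha}}{384},$$

*even for $(n^{-\alpha}/64)$-approximate embeddings. Moreover,*

$$\alpha_d<\beta_d\qquad\text{and}\qquad \alpha_d<\frac1{d-2-3/d}\le\frac1d+\frac3{d^2}. \tag{6}$$

**Proof** For $m=n$, formula (3) reads $p=\frac14n^{-(R_j+k-2)/(S_j-1)}$. Direct calculation gives

$$R_2+k-2=\frac{k^2+3k-2}{2},\qquad R_3+k-2=\frac{k^3+11k-6}{6}.$$

For both $j=2$ and $j=3$ we have $S_j=(k-3)R_j+3+2k+\binom k2$. Therefore

$$\frac{S_j-1}{R_j+k-2}=k-3-\frac{k^2-13k+8}{2(R_j+k-2)} . \tag{7}$$

For $j=3$ this is $1/\alpha_d$, so the first claim follows from Theorem 8.

For $j=2$, expression (7) equals $1/\beta_d$. If $k\ge13$, then $0<k^2-13k+8<k^2$. Since $R_3>R_2$, it follows that $\alpha_d<\beta_d$. It also follows from (5) that $1/\alpha_d>d-2-3/d$. Finally, for $d\ge12$,

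$$\frac1{d-2-3/d}-\frac1d=\frac{2+3/d}{d\,(d-2-3/d)}\le\frac{9/4}{13d^2/16}<\frac3{d^2}.\qquad ■$$

For $5\le d\le11$, the choice $j=2$ gives the bound (1) without its logarithm. The choice $j=1$ is useful when there are many concepts.

**Corollary 10** *Let $1\le\kappa<d$ be fixed and let $n\le m\le n^\kappa$. As $n\to\infty$, all but a vanishing fraction of the matrices in $\mathcal V(m,n,d)$ need dimension greater than $n^{(d-\kappa)/(d+1)}/384$.*

**Proof** We have $R_1-1=d+1$ and $S_1-1=d(d+2)$. Thus

$$pn=\frac14\left(\frac{n^d}{m}\right)^{\frac{d+1}{d(d+2)}}\ge\frac14\,n^{(d-\kappa)/(d+1)},$$

and Theorem 8 applies. ■

## 4. An Upper Bound on the Attainable Margin

Random projection would turn Theorem 8 into a margin bound at the cost of a factor $\sqrt{\log n}$. We avoid this cost by counting large margin matrices directly. The tool is random hyper-plane rounding (Goemans and Williamson, 1995). The link between margins and averages of rank one sign matrices was developed by Linial and Shraibman (2009).

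A *$T$-majority matrix* is specified by vectors $a_1,\dots,a_T\in\{-1,1\}^m$ and $b_1,\dots,b_T\in\{-1,1\}^n$. Its entry $(f,x)$ is 1 exactly if $\sum_i a_i(f)b_i(x)>0$. There are at most $2^{(m+n)T}$ such matrices.

**Lemma 11** *Suppose $F$ is $\eta$-approximately embeddable with margin $\gamma$. Then, for every $T\ge1$, $F$ differs from some $T$-majority matrix in at most $(\eta+e^{-T\gamma^2/50})mn$ entries.*

**Proof** Replace any threshold with $|t_f|>2$ by $2\,\mathrm{sgn}(t_f)$. Since $\gamma\le1$, every margin inequality that held before still holds. Put $U_x=(u_x,1)$ and $W_f=(w_f,-t_f)$, so that $\|U_x\|\,\|W_f\|\le\sqrt{10}$.

For a standard Gaussian vector $g$, let $a(f)=\mathrm{sgn}(g\cdot W_f)$ and $b(x)=\mathrm{sgn}(g\cdot U_x)$. These signs differ with probability $\theta/\pi$, where $\theta$ is the angle between $W_f$ and $U_x$. Hence each entry that satisfies the margin inequality has

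$$(2F_{f,x}-1)\,\mathbb E[a(f)b(x)]\ge\frac2\pi\arcsin\frac{\gamma}{\sqrt{10}}\ge\frac\gamma5 .$$

Take $T$ independent samples of $(a,b)$. By Hoeffding's inequality, the majority matrix is wrong on such an entry with probability at most $e^{-T\gamma^2/50}$. Some outcome has no more than the expected number of errors. ■

**Theorem 12** *Let $m\ge n$ and $1\le j\le d$, and let $p$ be given by (3). At most a fraction $2^{-pmn/2}$ of the matrices in $\mathcal V(m,n,d)$ is $(p/32)$-approximately embeddable with a margin $\gamma\ge32/\sqrt{pn}$.*

*In particular, for $d\ge12$, all but a fraction $2^{-n^{2-\alpha_d}/8}$ of $\mathcal V(n,n,d)$ admit only margins $\gamma<64\,n^{-(1-\alpha_d)/2}$.*

**Proof** We may assume $\gamma=32/\sqrt{pn}\le1$. Let $T=\lceil50\gamma^{-2}\ln(32/p)\rceil$. Since $\log(1/p)\ge2$, we have $\ln(32/p)\le2.5\log(1/p)$, and so $T\le128\gamma^{-2}\log(1/p)$. It follows that

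$$(m+n)T\le256\,m\cdot\frac{pn}{1024}\log\frac1p=\frac L4 .$$

By Lemma 11, each matrix in question differs from a $T$-majority matrix in at most $pmn/16$ entries. By (4), there are at most $2^{L/2}$ such matrices. Lemma 6 gives the first claim. The second is the case $m=n$, $j=3$. ■

## 5. Tight Bounds for Classes of Growing VC Dimension

None of the constants above depends on $d$, so $d$ may grow with $n$. The main result of this section is the following.

**Theorem 13** *Let $d\ge\max\{12,\sqrt{\log n}\}$ and $s=n^{1-1/d}$. For all but a fraction $2^{1-ns/64}$ of the matrices in $\mathcal V(n,n,d)$, the smallest dimension $r$ and the supremum $\gamma$ of the attainable margins satisfy*

$$\frac{s}{3072}\le r\le 99s,\qquad \frac1{17\sqrt s}\le\gamma\le\frac{182}{\sqrt s}.$$

The matching embeddings rest on known packing arguments. We give the proofs because we need constants that are independent of $d$.

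**Theorem 14** *(Haussler, 1995) Fix a probability distribution on the columns of a matrix of VC dimension at most $d$, and let $0<\varepsilon\le1$. If any two rows in some set disagree with probability greater than $\varepsilon$, then the set has at most $e(d+1)(2e/\varepsilon)^d$ elements.*

For $d\ge2$, this bound is smaller than $(16/\varepsilon)^d$. The first embedding is that of Alon et al. (2017), which uses the spanning trees of Welzl (1988).

**Lemma 15** *For $d\ge2$, every $F\in\mathcal V(n,n,d)$ is embeddable in dimension at most $99n^{1-1/d}$.*

**Proof** Give each column weight 1. For $i=n,\dots,2$, consider the $i$ remaining rows. By Theorem 14, two of them disagree on at most a fraction $16i^{-1/d}$ of the total weight. Join these two rows by an edge, double the weights of the columns on which they disagree, and discard one of them.

The edges form a spanning tree on the rows. The final total weight is at most

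$$n\prod_{i=2}^n\bigl(1+16i^{-1/d}\bigr)\le n\exp\bigl(32n^{1-1/d}\bigr).$$

A column that changes its value along $c$ edges has weight $2^c$. Thus $c\le\log n+47n^{1-1/d}\le49n^{1-1/d}$.

Number the rows in depth-first order. Each column then changes its value at most $98n^{1-1/d}$ times. So each column is given by the signs, at $1,\dots,n$, of a real polynomial of at most this degree. Map the column to the coefficient vector of its polynomial, and map row $i$ to $(1,i,i^2,\dots)$ with threshold 0. ■

**Lemma 16** *For $d\ge2$ and any $m$, every $F\in\mathcal V(m,n,d)$ is embeddable with margin $(130\,n^{d/(d+1)})^{-1/2}$.*

**Proof** Write the rows as vectors in $\{-1,1\}^n$, and put $\varepsilon=16n^{-1/(d+1)}$. Choose a maximal family $g_1,\dots,g_M$ of rows whose pairwise Hamming distances exceed $\varepsilon n$. By Theorem 14, $M\le n^{d/(d+1)}$; if $\varepsilon>1$, this holds because $M=1$.

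Each row $f$ is within distance $\varepsilon n$ of some $g_i$. With $e_x$ and $e_i$ denoting standard basis vectors, set

$$u_x=\frac1{\sqrt2}\left(\frac{g_1(x)}{\sqrt M},\dots,\frac{g_M(x)}{\sqrt M},\,e_x\right),\qquad w_f=\bigl(\sqrt M\,e_i,\;f-g_i\bigr).$$

Then $\|u_x\|=1$, $w_f\cdot u_x=f(x)/\sqrt2$, and $\|w_f\|^2\le M+4\varepsilon n\le65n^{d/(d+1)}$. Normalize $w_f$ and take $t_f=0$. ■

**Proof of Theorem 13** Since $d^2\ge\log n$, we have $n^{1/d^2}\le2$. By (6), $n^{1-\alpha_d}\ge s/8$. Corollary 9 and Theorem 12 now give the lower bound on $r$ and the upper bound on $\gamma$. Each excludes a fraction of at most $2^{-ns/64}$. The other two bounds follow from Lemmas 15 and 16, because $n^{d/(d+1)}\le2s$. ■

## 6. A Lower Bound for Concrete Classes

We now return to constant VC dimension and replace counting by a construction.

**Theorem 17** *Fix $\ell\ge2$ and let $a=2^\ell$. For a prime $q$, put $n=q^a$. The class $\mathcal C_{\ell,q}$ defined below has $n$ instances, at most $n^{32\ell}$ concepts, and VC dimension smaller than $32a\ell^2(\ell+9)$. As $q\to\infty$, its embeddings in half spaces need dimension $\Omega(n^{1-3/a})$, where the constant depends only on $\ell$.*

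**Corollary 18** *For every sufficiently large constant $d$, there are explicit classes of VC dimension at most $d$ on arbitrarily large sets of $n$ instances that need dimension $n^{1-O(\log^3d/d)}$.*

**Proof** Take the largest $\ell$ with $32\cdot2^\ell\ell^2(\ell+9)\le d$. Then $\ell\le\log d$, and maximality gives $2^\ell=\Omega(d/\log^3d)$. ■

The loss in the exponent is optimal up to the factor $\log^3d$. Indeed, a class of VC dimension $d$ has $O(n^d)$ distinct concepts. So Lemma 16 and random projection (Ben-David et al., 2002, Corollary 20) embed it in dimension $O(d\,n^{1-1/(d+1)}\log n)$.

Subsection 6.1 defines the class and bounds its VC dimension. Subsection 6.2 shows that a fixed vector has small correlation with almost all concepts. Subsection 6.3 turns this into the dimension bound.

The construction shrinks the domain in stages while increasing the independence. This idea comes from work on derandomized hashing and dimension reduction (Kane, Meka and Nelson, 2011; Celis et al., 2013). We carry it out with polynomials of bounded degree in a bounded number of parameters over a large field, which keeps the VC dimension bounded.

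### 6.1 The Class and Its VC Dimension

For $0\le j\le\ell$, let $a_j=a/2^j$ and $K_j=\mathrm{GF}(q^{a_j})$. Fix a basis of each $K_j$ over $\mathrm{GF}(q)$. For $j<\ell$, let

$$\pi_j:K_j\to K_{j+1}\times\mathrm{GF}(q)$$

be the linear surjection that retains the first $a_{j+1}$ coordinates and the last coordinate. Put $t_j=2^{j+4}$.

The instance space is $K_0$. A concept is specified by a tuple $G=(G_0,\dots,G_{\ell-1})$, where $G_j$ is a univariate polynomial over $K_j$ of degree less than $2t_j$. For an instance $x$, compute

$$x_0=x,\qquad (x_{j+1},y_j)=\pi_j\bigl(G_j(x_j)\bigr),\qquad \Phi_G(x)=y_0+\dots+y_{\ell-1}\in\mathrm{GF}(q).$$

Let $f_G(x)=1$ if $\Phi_G(x)=0$, and $f_G(x)=0$ otherwise. The class $\mathcal C_{\ell,q}$ consists of all concepts $f_G$.

The tuple $G$ is described by $N=\sum_{j<\ell}2t_ja_j=32a\ell$ parameters in $\mathrm{GF}(q)$. Hence there are at most $q^N=n^{32\ell}$ concepts.

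**Theorem 19** *(Rónyai, Babai and Ganapathy, 2001) Consider $k$ polynomials of degree at most $\Delta$ in $N$ variables over any field. As the variables range over the field, the set of polynomials that vanish takes at most $\binom{k\Delta+N}{N}$ values.*

**Lemma 20** *The VC dimension of $\mathcal C_{\ell,q}$ is smaller than $32a\ell^2(\ell+9)$.*

**Proof** Fix $x$. Suppose that the coordinates of $x_j$ are polynomials of degree at most $\Delta_j\ge1$ in the $N$ parameters. Multiplication in $K_j$ is bilinear over $\mathrm{GF}(q)$. So the coordinates of $G_j(x_j)$ have degree at most $1+(2t_j-1)\Delta_j\le2t_j\Delta_j$. By induction, $\Phi_G(x)$ is a polynomial in the parameters of degree at most

$$\Delta=\prod_{j<\ell}2t_j=2^{\ell(\ell+9)/2}.$$

Suppose that $k=\sigma N$ instances are shattered. Theorem 19 gives $2^k\le(e(\sigma\Delta+1))^N$, that is, $2^\sigma\le e(\sigma\Delta+1)$. If $\sigma\ge2\log\Delta$, then $\sigma\ge22$ and

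$$2^\sigma\ge\Delta\,2^{\sigma/2}\ge3\sigma\Delta>e(\sigma\Delta+1),$$

a contradiction. Hence $k<2N\log\Delta=32a\ell^2(\ell+9)$. ■

### 6.2 Correlation With a Fixed Vector

We first analyze a single stage. The moment calculation is of the kind used for sparse random projections (Kane and Nelson, 2014).

**Lemma 21** *Let $X$ and $Y$ be finite sets with $|Y|=M$, let $t\ge4$ be even, and let $\omega$ be a primitive $q$-th root of unity. Suppose the pairs $(h(x),y(x))\in Y\times\mathrm{GF}(q)$, for $x\in X$, are uniformly distributed and $2t$-wise independent. For fixed $v\in\mathbb C^X$, define $v'\in\mathbb C^Y$ by*

$$v'(z)=\sum_{x:\,h(x)=z}\omega^{y(x)}v(x).$$

*Then*

$$\Pr\bigl[\|v'\|>(\sqrt t+2)\|v\|\bigr]\le2(2t)^{2t}M^{1-t/2}.$$

**Proof** Assume $\|v\|=1$. Write $v=c+b$, where $c$ retains the coordinates of absolute value greater than $M^{-1/4}$ and $b$ retains the others. Then $v'=c'+b'$.

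The support of $c$ has at most $\sqrt M$ elements. The probability that $t$ of them have the same value of $h$ is at most $M^{t/2}M^{1-t}=M^{1-t/2}$. Outside this event, the Cauchy–Schwarz inequality gives $\|c'\|\le\sqrt t$.

For the other part, consider the real random variable

$$Z=\|b'\|^2-\|b\|^2=\sum_{x\ne\tilde x}\mathbf 1[h(x)=h(\tilde x)]\;\omega^{y(x)-y(\tilde x)}\,b(x)\overline{b(\tilde x)} .$$

Expand $\mathbb E[Z^t]$ as a sum over sequences $(x_1,\tilde x_1,\dots,x_t,\tilde x_t)$. Each term involves at most $2t$ elements of $X$, so their pairs $(h,y)$ are independent.

Group the sequences by their pattern of equalities. There are at most $(2t)^{2t}$ patterns. Each defines a multigraph with $t$ edges $x_i\tilde x_i$, without loops or isolated vertices. Let $\nu$ be its number of vertices, and let $\delta_1,\dots,\delta_\nu$ be their degrees.

If some degree is 1, the term contains an independent factor $\omega^{\pm y(x)}$ of mean zero, so its expectation vanishes. Suppose that all degrees are at least 2. The multigraph has at most $\nu/2$ components. Hence $h$ is constant on every component with probability at most $M^{-\nu/2}$. The total contribution of the pattern is therefore, in absolute value, at most

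$$M^{-\nu/2}\prod_{i=1}^\nu\sum_x|b(x)|^{\delta_i}\le M^{-\nu/2}\prod_{i=1}^\nu M^{-(\delta_i-2)/4}=M^{-t/2},$$

where we used $\sum_i\delta_i=2t$.

By Markov's inequality, $\Pr[Z>1]\le(2t)^{2t}M^{-t/2}$. If $Z\le1$, then $\|b'\|\le\sqrt2$. The triangle inequality completes the proof. ■

Associate with each concept the real vector $z_G$ given by $z_G(x)=qf_G(x)-1$. Its entries have absolute value at least 1, and they are positive exactly where $f_G(x)=1$. Define

$$A=\sum_{j<\ell}2(2t_j)^{2t_j},\qquad B=\prod_{j<\ell}\bigl(\sqrt{t_j}+2\bigr).$$

Both numbers depend only on $\ell$.

**Corollary 22** *Let $q>A$. For every $v\in\mathbb R^{K_0}$ and uniformly random $G$,*

$$\Pr\bigl[\,|v\cdot z_G|>Bq^{3/2}\|v\|\,\bigr]<\frac1n .$$

**Proof** Fix a primitive $q$-th root of unity $\omega$. Let $v_0=v$, and obtain $v_{j+1}\in\mathbb C^{K_{j+1}}$ from $v_j$ by the map of Lemma 21 with $(h,y)=\pi_j\circ G_j$. By construction,

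$$\sum_{x\in K_0}v(x)\,\omega^{\Phi_G(x)}=\sum_{z\in K_\ell}v_\ell(z). \tag{8}$$

The vector $v_j$ depends only on $G_0,\dots,G_{j-1}$. Conditioned on these polynomials, the values of $G_j$ are uniform and $2t_j$-wise independent, by interpolation. So Lemma 21 applies with $t=t_j$ and $M=q^{a_{j+1}}$. Here

$$M^{1-t_j/2}\le M^{-t_j/4}=q^{-2a}=n^{-2}.$$

Hence $\|v_\ell\|\le B\|v\|$ except with probability at most $A/n^2$. Since $|K_\ell|=q$, the sum (8) then has absolute value at most $B\sqrt q\,\|v\|$.

Finally, $z_G(x)$ is the sum of $\omega^{\Phi_G(x)}$ over the $q-1$ primitive roots $\omega$. By the union bound, the probability in question is at most $Aq/n^2<q^2/n^2\le1/n$. ■

### 6.3 From Small Correlation to High Dimension

We use the normalization that underlies Forster's spectral bound.

**Theorem 23** *(Forster, 2002) Let $n\ge r$, and let $u_1,\dots,u_n\in\mathbb R^r$ be such that any $r$ of them are linearly independent. After applying a suitable invertible linear map and rescaling each vector to unit length, we have $\sum_iu_iu_i^{\mathsf T}=\frac nrI$.*

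**Proof of Theorem 17** It remains to prove the dimension bound. Let $q>A$, and suppose that $\mathcal C_{\ell,q}$ is embeddable in dimension $r-1$. We may assume $r\le n$.

One extra coordinate makes all thresholds zero. Since the inequalities (2) are strict, a small perturbation makes any $r$ of the points linearly independent. The operations in Theorem 23 preserve the embedding, provided that the weight vectors are transformed by the inverse transpose of the linear map. So we may assume that the $u_x$ are unit vectors in $\mathbb R^r$ with $\sum_xu_xu_x^{\mathsf T}=\frac nrI$.

It follows that the $(n\times n)$-matrix $P$ with entries $P_{x,\tilde x}=\frac rn\,u_x\cdot u_{\tilde x}$ is the orthogonal projection onto the subspace

$$W=\{(w\cdot u_x)_{x\in K_0}: w\in\mathbb R^r\}.$$

Row $x$ of $P$ has squared norm $P_{x,x}=r/n$. Apply Corollary 22 to each of the $n$ rows. By the union bound, there is a tuple $G$ such that

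$$|(Pz_G)(x)|\le Bq^{3/2}\sqrt{r/n}\qquad\text{for all }x .$$

Suppose that the right side is less than 1. Then $z_G-Pz_G$ has the same strict signs as $z_G$. The vector $(w_{f_G}\cdot u_x)_x\in W$ has these signs too. So the two vectors have a positive inner product. This is impossible, because $z_G-Pz_G$ is orthogonal to $W$. Hence

$$r\ge\frac{n}{B^2q^3}=\frac{n^{1-3/a}}{B^2}.\qquad ■$$

## 7. Conclusions and Open Problems

For $d\ge\sqrt{\log n}$, the dimension and the margin of a typical square class are now known up to constant factors. For fixed $d\ge12$, the exponent of the dimension lies between $1-\alpha_d$ and $1-1/d$, an interval of length $(2+o(1))/d^2$. Closing this interval is the main open problem. Larger values of $j$ do not help in Theorem 8. The additional rows of the pattern have at most $d-3$ ones, so they lower the ratio $(S_j-1)/(R_j+k-2)$, which exceeds $d-3$ at $j=3$.

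Ben-David et al. conjectured that typical classes remain about as hard to embed when $m$ is much larger than $n$. Corollary 10 gives a polynomial bound whenever $m\le n^{d-\varepsilon}$. Its exponent decreases with $m$, however, so it does not settle that conjecture.

Two questions remain for concrete classes. One is whether the factor $\log^3d$ in Corollary 18 can be removed. The other is whether the same bound can be reached with only $n$ concepts.
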